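\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\def\back{\noindent\kern-5mm}
\def\de{{\rm d}}
\def\bE{{\mathbf E}}
\def\bP{{\mathbf P}}
\def\bR{{\mathbb R}}
\def\one{{\mathbf 1}}
\def\cA{{\mathcal A}}
\def\cC{{\mathcal C}}
\def\cF{{\mathcal F}}
\def\cG{{\mathcal G}}
\def\cI{{\mathcal I}}
\def\cQ{{\mathcal Q}}
\def\cT{{\mathcal T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Sharp entropy conditions for the score marked empirical process of multidimensional ergodic diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The score marked empirical process of a nondegenerate ergodic diffusion in $\bR^d$, indexed by a countable class of functions, is considered. For $d=1$ it is known to converge weakly under Dudley's condition on the $L^2$ covering numbers $N(\epsilon)$ of the class. This is shown to be false for every $d\geq2$, even for indicators of subsets of a ball. For uniformly bounded classes supported in a bounded set, the right condition is the convergence at zero of
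$$
\int \sqrt{\log N(\epsilon)}\,\log\tfrac1\epsilon\,\de\epsilon\ \ (d=2),\qquad
\int (\log N(\epsilon))^{1-\frac1d}\big(\epsilon^2\log\tfrac1\epsilon\big)^{\frac1d}\,\frac{\de\epsilon}{\epsilon}\ \ (d\geq3).
$$
For square integrable classes and a stationary diffusion it is Pisier's condition $\int_0^1\sqrt{N(\epsilon)}\,\de\epsilon<\infty$. Neither can be weakened: every monotone bound on the covering numbers that makes the integral diverge is satisfied by a class on which the limit theorem fails.
\end{abstract}

\noindent
{\bf Key words:} empirical process, goodness of fit test, maximal inequality, metric entropy, thick points.

\noindent
{\bf 2020 MSC:} 60F17; 60J60; 62M02.

\section{Introduction}

Consider an ergodic diffusion $\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t$ in $\bR^d$, with invariant law $\mu$, observed on $[0,T]$. Given a countable class $\cF$ of vector fields, we study the {\it score marked empirical process}
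$$
V_T(\psi)=\frac1{\sqrt T}\int_0^T\psi(X_t)\cdot\de W_t,\qquad\psi\in\cF .
$$
Let $N(\epsilon,\cF)$ be the covering numbers of $\cF$ in $L^2(\mu)$. For $d=1$, Negri and Nishiyama (2009, Theorem 2 of the arXiv version) proved that $V_T$ converges weakly in $\ell^\infty(\cF)$ as soon as Dudley's condition
\begin{equation}
\int_0^1\sqrt{\log N(\epsilon,\cF)}\,\de\epsilon<\infty
\label{dudley}
\end{equation}
holds, and they derived from this a goodness of fit test for the drift. Their theorem needs no brackets, no smoothness and no uniformity over a family of measures. We determine how much of it remains true for $d\geq2$, when $S$ is locally bounded and $\sigma$ is locally H\"older and invertible.

For a nonincreasing function $H:(0,1]\to[1,\infty]$ and $0<\delta\leq1$ put
\begin{equation}
J(\delta,H)=
\begin{cases}
\displaystyle\int_0^\delta\sqrt{H(\epsilon)}\,\log\frac e\epsilon\,\de\epsilon, & d=2,\\[3mm]
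\displaystyle\int_0^\delta H(\epsilon)^{1-1/d}\Big(\epsilon^2\log\frac e\epsilon\Big)^{1/d}\,\frac{\de\epsilon}\epsilon, & d\geq3 .
\end{cases}
\label{J}
\end{equation}
The main result is an integral test. If $J(1,H)<\infty$, then $V_T$ converges weakly on every uniformly bounded class that is supported in a bounded set and satisfies $1+\log N(\epsilon,\cF)\leq H(\epsilon)$. If $J(1,H)=\infty$, there is such a class, made of indicator functions times a fixed vector, for which almost surely $\sup_\cF|V_T|=\infty$ for all large $T$. Only monotonicity is required of $H$.

Thus for $H(\epsilon)=\epsilon^{-r}$ the range $r<2$ allowed by \eqref{dudley} shrinks to
$$
r<\frac2{d-1}.
$$
In the plane the loss is logarithmic. If $H(\epsilon)=\epsilon^{-2}\log^{-a}(1/\epsilon)$ near zero, then \eqref{dudley} asks for $a>2$, while the correct condition is $a>4$.

The scalar theorem also covers classes that are not uniformly bounded. For those the loss is much greater, since the logarithm in \eqref{dudley} has to be deleted. For a stationary diffusion the condition $\int_0^1\sqrt{N(\epsilon,\cF)}\,\de\epsilon<\infty$ is sufficient by the second moment chaining bound of Pisier (1983), and we prove that it cannot be weakened. In particular the limit theorem can fail with $N(\epsilon,\cF)\leq\epsilon^{-2}$, which is the order of the covering numbers of the half-lines used in the scalar test. Both integral tests are sharp as conditions on covering numbers. They do not characterize individual classes.

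In dimension one the theory rests on local time, which bounds the quadratic variation of $V_T(\psi)$ by a multiple of $\int\psi^2\de\mu$ for all $\psi$ at once. This was combined with the maximal inequality of Nishiyama (1999) in the paper quoted above, and with majorizing measures by Van der Vaart and Van Zanten (2005), who point out that the method is confined to the line. See also Aeckerle-Willems and Strauch (2021).

The multidimensional results known to us use further information on the class. Rohde and Strauch (2010) prove a bracketing theorem for the occupation measure. Nickl and Ray (2020) and Deo (2022) chain stochastic integrals in metrics that dominate the supremum norm of the integrand. Flandoli, Gubinelli and Russo (2009) bound Brownian stochastic integrals over Sobolev and H\"older balls, and Bass and Khoshnevisan (1992) give entropy conditions for families of additive functionals of Brownian motion. We know of no earlier sharp condition in terms of $L^2(\mu)$ entropy alone.

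For the upper bound we replace local time by a smoothed occupation density, with a bandwidth that depends on the entropy at each level of the chain. The counterexample for bounded classes is built from small cubes on which the stochastic integral is exceptionally large. They are a martingale analogue of the thick points of Dembo, Peres, Rosen and Zeitouni (2000, 2001), whose work suggests the logarithmic factors, although their theorems are not used.

Section \ref{prel} contains the assumptions and some estimates for the transition probabilities. A maximal inequality and the limit theorem are proved in Section \ref{limit}. The counterexamples are constructed in Sections \ref{bounded} and \ref{unbounded}, and Section \ref{test} draws the consequences for testing.

\section{Preliminaries}
\label{prel}

From now on $d\geq2$. On a stochastic basis $(\Omega,\cA,\{\cA_t\},\bP)$ satisfying the usual conditions, let $W$ be a $d$-dimensional Wiener process and let $X$ solve
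\begin{equation}
\de X_t=S(X_t)\de t+\sigma(X_t)\de W_t .
\label{sde}
\end{equation}
The law of $X_0$ is arbitrary unless we say otherwise. Two conditions are assumed throughout.

\medskip
$\mathcal{ND}$. {\em The drift $S$ is Borel and locally bounded, the $d\times d$ matrix $\sigma$ is locally H\"older continuous and everywhere invertible, and the solutions of \eqref{sde} do not explode.}

\medskip
$\mathcal{EP}$. {\em There is an invariant probability measure $\mu$, and $T^{-1}\int_0^Tg(X_t)\de t\to\int g\,\de\mu$ almost surely for every bounded Borel function $g$.}

\medskip
Under $\mathcal{ND}$ the solution is unique in law and strong Markov (Stroock and Varadhan, 1979). We write $P_t$ for its transition kernel and $\bE_x$ for the expectation when $X_0=x$. The Lebesgue measure of $A$ is $|A|$, and $B(x,r)$ is a closed ball.

We fix a nonempty bounded open set $D\subset\bR^d$. The letters $c,C$ denote positive constants that may change from line to line and depend only on $d$, $D$ and the coefficients. Further dependence is shown by a subscript.

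\begin{lemma}
\label{kernel}
There are constants $c,C_0>0$ and $t_0\in(0,1]$ such that, for every Borel set $A\subset D$:
\begin{itemize}
\item[\rm(i)] $P_t(x,A)\leq C_0(1+t^{-d/2})|A|$ for all $x\in\bR^d$ and $t>0$;
\item[\rm(ii)] $P_t(x,A)\geq ct^{-d/2}|A|$ if $x\in\overline D$, $0<t\leq t_0$ and $A\subset B(x,\sqrt t)$;
\item[\rm(iii)] $c|A|\leq\mu(A)\leq C_0|A|$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $D\subset B(0,R)$, and compose $S$ and $\sigma$ with the nearest point projection onto $B(0,R+2)$. The new drift is bounded, and the new diffusion matrix is bounded, H\"older and uniformly nondegenerate. For such coefficients, Theorem 1.2(i) of Menozzi, Pesce and Zhang (2021) gives a transition density $\tilde p$ with
$$
C^{-1}t^{-d/2}e^{-C|x-y|^2/t}\leq\tilde p_t(x,y)\leq Ct^{-d/2}e^{-|x-y|^2/(Ct)},\qquad0<t\leq1 .
$$
(The flow in their statement moves points by $O(t)$ and is absorbed in $C$.) In particular $\tilde p_s(z,y)\leq C$ for $s\leq1$, $|z|\geq R+1$ and $y\in D$. The two diffusions have the same law until the first time $\zeta$ at which $|X|\geq R+2$. The strong Markov property of the modified diffusion at $\zeta$ therefore gives $P_t(x,A)\geq(ct^{-d/2}-C)|A|$ for $x$ and $A$ as in (ii) and $t\leq1$. This proves (ii).

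Let $\alpha_1\geq0$ be the first entrance time in $B(0,R+1)$, let $\zeta_k$ be the first time after $\alpha_k$ at which $|X|=R+2$, and let $\alpha_{k+1}$ be the next entrance time in $B(0,R+1)$. The coefficients are bounded on $B(0,R+2)$, so $\sup_{|z|\leq R+1}\bE_ze^{-\zeta}<1$, and hence $\sum_k\bP_x(\alpha_k\leq1)\leq C$ for all $x$. If $X_t\in A$, then $\alpha_k\leq t<\zeta_k$ for some $k$. Moreover $|X_{\alpha_k}|=R+1$ unless $\alpha_k=0$. Thus for $t\leq1$
$$
P_t(x,A)\leq Ct^{-d/2}|A|+C|A|\sum_k\bP_x(\alpha_k\leq1).
$$
For $t>1$ apply the Markov property at $t-1$. This proves (i), and by invariance the upper bound in (iii), after enlarging $C_0$.

Finally, apply (ii) with a large ball in place of $D$. For each $x\in\bR^d$ we obtain $r,c_x>0$ such that $\mu(A)\geq c_x\,\mu(B(x,r))|A|$ for all $A\subset B(x,r)$. So the support of $\mu$ is open as well as closed, and equals $\bR^d$. The lower bound in (iii) follows by compactness of $\overline D$.
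\end{proof}

By (iii) and $\mathcal{EP}$, the time $\tau_D=\inf\{t\geq0:X_t\in D\}$ is almost surely finite.

We shall use the lemma of Khas'minskii (1959) in the following form. If $g\geq0$ is Borel, $I=\int_0^sg(X_t)\de t$ and $\sup_x\bE_xI\leq a$, then for every $x$
\begin{equation}
\bE_xI^2\leq2a\,\bE_xI,\qquad\bE_x\exp\{I/(2a)\}\leq2 .
\label{khas}
\end{equation}

For a Borel map $\psi:\bR^d\to\bR^d$ let $\|\psi\|^2=\int|\psi|^2\de\mu$ and
$$
M_T(\psi)=\int_0^T\psi(X_t)\cdot\de W_t,\qquad V_T(\psi)=T^{-1/2}M_T(\psi).
$$
The number $N(\epsilon,\cF)$ is the least number of closed $\|\cdot\|$-balls of radius $\epsilon$, with centres in $\cF$, needed to cover $\cF$. We put $H_\cF(\epsilon)=1+\log N(\epsilon,\cF)$. For a class of sets $\cC$ the same notation refers to the distance $\mu(A\triangle A')^{1/2}$. To treat all dimensions together, let $\nu=2$ if $d=2$ and $\nu=1$ if $d\geq3$, and set
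$$
\beta=1-\frac1d,\qquad w(\epsilon)=\Big(\epsilon^2\log^\nu\frac e\epsilon\Big)^{1/d}.
$$
Then \eqref{J} reads $J(\delta,H)=\int_0^\delta H(\epsilon)^\beta w(\epsilon)\,\de\epsilon/\epsilon$. Since $w(\epsilon)\geq\epsilon$ and $\beta\geq1/2$,
\begin{equation}
\int_0^\delta\sqrt{H(\epsilon)}\,\de\epsilon\leq J(\delta,H).
\label{compare}
\end{equation}

\section{A limit theorem}
\label{limit}

We begin with finite classes.

\begin{lemma}
\label{finite}
Let $0<\epsilon\leq1$ and $u\geq1$, with $u\leq2\epsilon^{-2}$ if $d=2$. Let $\cG$ consist of at most $e^u$ maps $\psi$ with $|\psi|\leq\one_D$ and $\|\psi\|\leq\epsilon$. Then for all $T>0$
$$
\bE\max_{\psi\in\cG}|M_T(\psi)|\leq C\big(\epsilon\sqrt{Tu}+w(\epsilon)u^\beta\big).
$$
\end{lemma}

\begin{proof}
Let $q$ range over the functions $|\psi|^2$, $\psi\in\cG$, and put $\Theta=\bE\max_q\int_0^Tq(X_t)\de t$. For $\lambda>0$ the variables $\exp\{\pm\lambda M_T(\psi)-\lambda^2\langle M(\psi)\rangle_T/2\}$ have mean one. Jensen's inequality gives $\lambda\bE\max|M_T(\psi)|\leq2u+\lambda^2\Theta/2$, and so $\bE\max|M_T(\psi)|\leq2\sqrt{u\Theta}$. It is therefore enough to prove that
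\begin{equation}
\Theta\leq C\big(\epsilon^2T+w(\epsilon)^2u^{1-2/d}\big).
\label{theta}
\end{equation}
Fix $h\in(0,1]$, and put $L=\log(e/\epsilon)$ and $\kappa=1+\int_h^1t^{-d/2}\de t$.

{\it Step 1: replacing $q$ by $P_hq$.} Since $0\leq q\leq1$,
$$
\bE[e^{q(X_{t+h})}\mid\cA_t]\leq1+2P_hq(X_t)\leq e^{2P_hq(X_t)} .
$$
Hence for each $s\in[0,h)$ the sum
$$
Y_q(s)=\sum_{k\geq0:\ s+kh<T}\big(q(X_{s+(k+1)h})-2P_hq(X_{s+kh})\big)
$$
satisfies $\bE e^{Y_q(s)}\leq1$. By convexity the same is true of the average $Y_q=h^{-1}\int_0^hY_q(s)\de s$, so $\bE\max_qY_q\leq u$. Now
$$
\int_0^Tq(X_t)\de t\leq h+\int_0^Tq(X_{t+h})\de t=h+hY_q+2\int_0^TP_hq(X_t)\de t,
$$
and therefore
\begin{equation}
\Theta\leq2hu+2\,\bE\max_q\int_0^TP_hq(X_t)\de t .
\label{step1}
\end{equation}

{\it Step 2: a substitute for local time.} For $y\in D$ define
$$
p_h(x,y)=\liminf_{k\to\infty}\frac{P_h(x,B(y,1/k))}{|B(y,1/k)|},\qquad\ell(y)=\int_0^Tp_h(X_t,y)\de t .
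$$
By Lemma \ref{kernel}(i), $p_h(x,\cdot)$ is a density of $P_h(x,\cdot)$ on $D$. By the same bound and Fatou's lemma, $\bE_xp_h(X_t,y)\leq C_0(1+(t+h)^{-d/2})$ for all $x$ and all $y\in D$. Thus
$$
\sup_x\bE_x\int_0^\kappa p_h(X_t,y)\de t\leq a:=3C_0\kappa .
$$
Applying \eqref{khas} on successive intervals of length $\kappa$, we get $\bE e^{\ell(y)/(2a)}\leq e^{1+T/\kappa}$. With $\Lambda=2a(1+T/\kappa+2L)$ it follows that
$$
\bE(\ell(y)-\Lambda)_+\leq2a\,\bE e^{(\ell(y)-\Lambda)/(2a)}\leq2a\epsilon^2 .
$$
By Lemma \ref{kernel}(iii), $\int q(y)\de y\leq C\epsilon^2$. So for every $q$
$$
\int_0^TP_hq(X_t)\de t=\int_Dq(y)\ell(y)\de y\leq C\Lambda\epsilon^2+\int_D(\ell(y)-\Lambda)_+\de y .
$$
The right side does not depend on $q$, and \eqref{step1} becomes
$$
\Theta\leq C(\epsilon^2T+\epsilon^2L\kappa+hu).
$$

{\it Step 3: the choice of $h$.} If $d\geq3$, then $\kappa\leq3h^{1-d/2}$, and $h=(\epsilon^2L/u)^{2/d}\leq1$ gives \eqref{theta}. If $d=2$, take $h=\epsilon^2/u$. Then $\kappa=\log(e/h)\leq4L$, and \eqref{theta} follows again.
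\end{proof}

In the next inequality the first term is Dudley's integral. The dimension appears in the form of the second term, which vanishes as $T\to\infty$.

\begin{theorem}
\label{maximal}
Let $\cF$ be countable, with $|\psi|\leq\one_D$ for all $\psi\in\cF$. If $0<\delta\leq1$ and $J(\delta,H_\cF)\leq1$, then for all $T>0$
$$
\bE\sup_{\|\psi-\varphi\|\leq\delta}|V_T(\psi)-V_T(\varphi)|\leq C\int_0^\delta\sqrt{H_\cF(\epsilon)}\,\de\epsilon+\frac C{\sqrt T}\,J(\delta,H_\cF).
$$
\end{theorem}

\begin{proof}
Let $\epsilon_j=2^{-j}\delta$ and $u_j=2H_\cF(\epsilon_j)$ for $j\geq0$. By \eqref{compare}, $\epsilon_j\sqrt{H_\cF(\epsilon_j)}\leq1$, so $u_j\leq2\epsilon_j^{-2}$. Let $\pi_j\psi$ be a point nearest to $\psi$ in a minimal $\epsilon_j$-net of $\cF$. Put
$$
\cG_0=\{(\pi_0\psi-\pi_0\varphi)/3:\|\psi-\varphi\|\leq\delta\},\quad
\cG_j=\{(\pi_j\psi-\pi_{j-1}\psi)/3:\psi\in\cF\},\ j\geq1 .
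$$
Each $\cG_j$ satisfies the hypotheses of Lemma \ref{finite} with $\epsilon_j$ and $u_j$. The same lemma, applied to the single map $(\psi-\pi_j\psi)/2$, shows that $V_T(\pi_j\psi)\to V_T(\psi)$ in mean. As $\cF$ is countable, the expectation in the statement is at most
$$
6\sum_{j\geq0}\bE\max_{\cG_j}|V_T|\leq C\sum_{j\geq0}\big(\epsilon_j\sqrt{u_j}+T^{-1/2}w(\epsilon_j)u_j^\beta\big).
$$
On $[\epsilon_{j+1},\epsilon_j]$ we have $2H_\cF\geq u_j$ and $w\geq w(\epsilon_j)/2$. So the two sums are bounded by constant multiples of the two integrals.
\end{proof}

Let $\Gamma$ be the centred Gaussian process with covariance $\bE\Gamma(\psi)\Gamma(\varphi)=\int\psi\cdot\varphi\,\de\mu$. Part (b) of the next theorem is classical, and is recorded for comparison with Theorem \ref{lower2}.

\begin{theorem}
\label{clt}
Let $\cF\subset L^2(\mu)$ be countable. Assume one of the following:
\begin{itemize}
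\item[\rm(a)] $\cF$ is uniformly bounded, its elements vanish outside a common bounded set, and $J(1,H_\cF)<\infty$;
\item[\rm(b)] $X_0$ has law $\mu$, and $\int_0^1\sqrt{N(\epsilon,\cF)}\,\de\epsilon<\infty$.
\end{itemize}
Then each $V_T$ is almost surely bounded on $\cF$, and as $T\to\infty$ it converges weakly in $\ell^\infty(\cF)$ to a tight version of $\Gamma$.
\end{theorem}

\begin{proof}
We have $T^{-1}\langle M(\psi),M(\varphi)\rangle_T\to\int\psi\cdot\varphi\,\de\mu$ in probability. In case (a) this is $\mathcal{EP}$, and in case (b) it follows from $\mathcal{EP}$ by truncation and stationarity. The martingale central limit theorem then gives the finite dimensional convergence. Since $\cF$ is totally bounded, it remains to show that
$$
\omega(\delta,T)=\bE\sup_{\|\psi-\varphi\|\leq\delta}|V_T(\psi)-V_T(\varphi)|
$$
is finite for small $\delta$ and tends to zero with $\delta$, uniformly in $T\geq1$.

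In case (a), divide $\cF$ by a constant, choose $D$ large, and use Theorem \ref{maximal} and \eqref{compare}. In case (b), $\bE(V_T(\psi)-V_T(\varphi))^2=\|\psi-\varphi\|^2$. For any process with this property, Theorem 2.2.4 of Van der Vaart and Wellner (1996), with the Young function $x^2$, gives
$$
\omega(\delta,T)\leq C\int_0^\eta\sqrt{N(\epsilon/2,\cF)}\,\de\epsilon+C\delta N(\eta/2,\cF),\qquad\eta>0 .
$$
Let $\delta\to0$ and then $\eta\to0$.
\end{proof}

In (a) the restriction on the supports is not needed for boundedness at a fixed $T$, because $V_T(\psi)=V_T(\one_D\psi)$ on the event that $X$ stays in $D$ up to time $T$. We make no claim about weak convergence in (a) without that restriction.

\section{Sharpness for bounded classes}
\label{bounded}

Fix a Borel vector field $v$ with $|v|\leq1$ on $D$ and $\inf_D|v|>0$, for instance a constant unit vector. In this section and the next, constants may also depend on $v$. For $A\subset D$ we write $M_t(A)=M_t(\one_Av)$.

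Let $\cQ_n$ be the family of half-open dyadic cubes of side $2^{-n}$ contained in $D$, and put
$$
m_n=2^{-n}n^{(\nu-1)/2},\qquad\theta_n=2^{-7n/4},\qquad R_n=2^{-3n/4}.
$$
For $n$ large, $Q\in\cQ_n$ and $K\geq1$ we have
\begin{equation}
\sup_x\bE_x\int_0^K\one_Q(X_t)\de t\leq CKm_n^2,\qquad
\inf_{x\in\overline Q}\bE_x\int_0^{\theta_n}\one_Q(X_t)\de t\geq cm_n^2 .
\label{green}
\end{equation}
For the first bound use $P_t(x,Q)\leq1$ when $t\leq4^{-n}$, and Lemma \ref{kernel}(i) afterwards. For the second integrate Lemma \ref{kernel}(ii) over $d\,4^{-n}\leq t\leq\theta_n$.

So $m_n$ is the typical size of $M(Q)$ on a visited cube. The next lemma finds, near a typical point of the path, a cube on which $M(Q)$ is $n$ times as large and stays so.

\begin{lemma}
\label{thick}
There is a constant $\lambda>0$ with the following property. For $t\geq0$ and $K\geq1$, let $G_{n,K}(t)$ be the event that some $Q\in\cQ_n$ with $Q\subset B(X_t,R_n)$ satisfies
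$$
|M_s(Q)|\geq\lambda nm_n\quad\text{for all }s\in[t+2^{-n},t+K].
$$
Then for all large $n$
$$
\bP\big(\{B(X_t,R_n)\subset D\}\setminus G_{n,K}(t)\big)\leq CKn^{-2}.
$$
\end{lemma}

\begin{proof}
Write $\delta=2^{-n}$, $m=m_n$ and $\theta=\theta_n$.

{\it Step 1: one increment.} Let $Q\in\cQ_n$, let $\tau$ be a bounded stopping time, and put $Z=M_{\tau+\theta}(Q)-M_\tau(Q)$. We work conditionally on $\cA_\tau$, on the event $\{X_\tau\in\overline Q\}$. There $Z$ has mean zero. By \eqref{green} its second moment is at least $cm^2$. By the Burkholder--Davis--Gundy inequality, \eqref{khas} and \eqref{green}, its fourth moment is at most $Cm^4$. H\"older's inequality shows that the mean of $|Z|$, which is twice that of $Z_+$, is at least $cm$. The Paley--Zygmund inequality for $Z_+$ now gives constants $b>0$ and $p\in(0,1)$ such that
\begin{equation}
\bP(Z\geq bm\mid\cA_\tau)\geq p\quad\text{on }\{X_\tau\in\overline Q\}.
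\label{one}
\end{equation}

{\it Step 2: one trial.} Choose $\gamma>0$ with $p^\gamma=2^{-1/16}$, and put $r=\lfloor\gamma n\rfloor$ and $\lambda=b\gamma/8$. For a fixed time $s$, let $\tau_i$ be the first time from $s$ on at which $M(Q)-M_s(Q)$ equals $ibm$. Almost surely $M(Q)$ is constant on every time interval that $X$ spends outside $Q$. Hence $X_{\tau_i}\in\overline Q$ whenever $i\geq1$ and $\tau_i<\infty$. We can thus apply \eqref{one} successively at $\tau_i\wedge(s+i\theta)$, $0\leq i<r$, and obtain
\begin{equation}
\bP(\tau_r\leq s+r\theta\mid\cA_s)\geq p^r\geq\delta^{1/16}\quad\text{on }\{X_s\in Q\}.
\label{trial}
\end{equation}
If $\tau_r\leq s+r\theta$, then $|M(Q)|\geq rbm/2\geq2\lambda nm$ at one of the times $s$ and $\tau_r$.

{\it Step 3: repeated trials.} Let $s_l=t+lr\theta$ for $0\leq l<\lceil\delta^{-1/8}\rceil$. Say that trial $l$ fails if $X_{s_l}$ lies in a cube $Q\in\cQ_n$ and the event in \eqref{trial} does not occur for this $Q$ and $s=s_l$. By successive conditioning, all the trials fail with probability at most $\exp(-\delta^{-1/16})$. Their total duration is at most $2\gamma n\delta^{13/8}\leq\delta^{8/5}$.

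The coefficients are bounded on $D$. So by Doob's inequality, the probability that $B(X_t,R_n)\subset D$ and that $X$ leaves $B(X_t,R_n/2)$ during $[t,t+\delta^{8/5}]$ is at most $C\delta^{8/5}R_n^{-2}=C\delta^{1/10}$. If $B(X_t,R_n)\subset D$ and there is no such exit, then the dyadic cubes of side $\delta$ containing the points $X_{s_l}$ lie in $B(X_t,R_n)$, and so belong to $\cQ_n$.

Let $\eta$ be the first time from $t$ on at which $|M(Q)|\geq2\lambda nm$ for some $Q\in\cQ_n$ contained in $B(X_t,R_n)$. We have shown that
$$
\bP\big(B(X_t,R_n)\subset D,\ \eta>t+\delta\big)\leq\exp(-\delta^{-1/16})+C\delta^{1/10}.
$$

{\it Step 4: the large value persists.} On $\{\eta\leq t+\delta\}$ let $Q^*$ be the first cube, in a fixed enumeration, that realizes $\eta$. It is $\cA_\eta$-measurable. By Doob's inequality and \eqref{green},
$$
\bP\Big(\sup_{s\leq K}|M_{\eta+s}(Q^*)-M_\eta(Q^*)|>\lambda nm\ \Big|\ \cA_\eta\Big)\leq\frac{CKm^2}{(\lambda nm)^2}.
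$$
If the supremum is at most $\lambda nm$, then $G_{n,K}(t)$ occurs.
\end{proof}

\begin{theorem}
\label{lower1}
Let $H:(0,1]\to[1,\infty)$ be nonincreasing, with $J(1,H)=\infty$. Then there is a countable class $\cC$ of finite unions of dyadic cubes in $D$ such that $H_\cC\leq H$ and, almost surely,
$$
\sup_{A\in\cC}|V_T(\one_Av)|=\infty\quad\text{for every }T>\tau_D .
$$
In particular, the class $\cF=\{\one_Av:A\in\cC\}$ satisfies $H_\cF\leq H$ and violates the conclusion of Theorem \ref{clt}.
\end{theorem}

\begin{proof}
{\it Step 1: the parameters.} Put $H_j=H(2^{-j})$ and $w_j=w(2^{-j})\asymp(4^{-j}j^\nu)^{1/d}$. The hypothesis gives $\sum_jH_j^\beta w_j=\infty$. Since
$$
H_j^\beta\leq H_0^\beta+\sum_{i=1}^j(H_i-H_{i-1})^\beta\quad\text{and}\quad\sum_{j\geq i}w_j\leq Cw_i,
$$
the numbers $a_j=\min\{1,(H_j-H_{j-1})^\beta w_j\}$ have a divergent sum. The sum still diverges over $\cI=\{j\geq j_*:a_j\geq j^{-2}\}$, where $j_*$ is a large integer. For $j\in\cI$ put
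$$
h_j=(a_j/w_j)^{1/\beta}\leq H_j-H_{j-1},\qquad k_j=\lfloor h_j/(3j)\rfloor,
$$
and let $n_j$ be the least integer with $C_0k_j2^{-dn_j}\leq4^{-j-1}$. As $j^{-2}\leq a_j\leq1$, each of $\log_2h_j$, $\log_2k_j$ and $n_j$ equals $2j/(d-1)+O(\log j)$. For $j_*$ large this has three consequences:
\begin{equation}
\log(1+\#\cQ_{n_j})\leq3j,\qquad\sum_{j\in\cI}k_jR_{n_j}^{3/2}<\infty,\qquad\sum_{j\in\cI}k_jn_jm_{n_j}=\infty .
\label{three}
\end{equation}
The first holds because $dn_j\log2\leq(4\log2+o(1))j$. The second holds because $R_n^{3/2}=2^{-9n/8}$. For the third, note that $(\nu+1)/2-\beta=\nu/d$ in every dimension, so that
$$
k_jn_jm_{n_j}\asymp k_j\Big(\frac{4^{-j}}{k_j}\Big)^{1/d}j^{(\nu+1)/2}\asymp h_j^\beta\,4^{-j/d}j^{\nu/d}\asymp a_j .
$$

{\it Step 2: the class.} Let $\cC$ consist of all sets $A=\bigcup_{j\in\cI}A_j$, where $A_j$ is a union of at most $k_j$ cubes of $\cQ_{n_j}$ and only finitely many $A_j$ are nonempty. By \eqref{three} there are at most $(1+\#\cQ_{n_j})^{k_j}\leq e^{h_j}$ choices of $A_j$. By Lemma \ref{kernel}(iii), $\mu(A_j)\leq4^{-j-1}$.

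Let $2^{-j-1}<\epsilon\leq2^{-j}$ with $j\geq0$. The set $\bigcup_{i\leq j}A_i$ belongs to $\cC$ and is within distance $\epsilon$ of $A$. Hence
$$
H_\cC(\epsilon)\leq1+\sum_{i\in\cI,\ i\leq j}h_i\leq1+H_j-H_0\leq H(\epsilon).
$$

{\it Step 3: two almost sure properties.} Let $K\geq1$ be an integer. By Lemma \ref{thick}, the Borel--Cantelli lemma and Fubini's theorem, the following holds almost surely: for almost every $t$ with $X_t\in D$, the event $G_{n,K}(t)$ occurs for all large $n$.

Next let $t<s\leq K$ and $\rho=\sqrt{s-t}$. Lemma \ref{kernel}(i) gives
$$
\bE\big[\one_D(X_s)|X_s-X_t|^{-3/2}\mid\cA_t\big]\leq\rho^{-3/2}+C(1+\rho^{-d})\rho^{d-3/2}\leq C_K(s-t)^{-3/4}.
$$
So $\one_D(X_s)\one_D(X_t)|X_s-X_t|^{-3/2}$ is almost surely integrable on $[0,K]^2$. Thus, almost surely,
$$
U_K(t)=\int_0^K\one_D(X_s)|X_s-X_t|^{-3/2}\de s
$$
is finite for almost every $t\leq K$ with $X_t\in D$.

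Fix a sample point at which both properties hold for every $K$, and at which $M_t$ is additive on finite unions of dyadic cubes in $D$ for all $t$.

{\it Step 4: choosing disjoint cubes.} Let $T>\tau_D$ and take an integer $K\geq T$. The set $\{t<T:X_t\in D\}$ has positive measure. By Step 3 it has a subset $\cT$ of positive measure, and there are finite $U$ and $n_*$, such that for $t\in\cT$ we have $U_K(t)\leq U$, $t+2^{-n_*}\leq T$, and $G_{n,K}(t)$ occurs for all $n\geq n_*$. The first of these properties implies that
\begin{equation}
|\{s\in\cT:X_s\in B(X_t,R)\}|\leq UR^{3/2},\qquad t\in\cT,\ R>0 .
\label{frostman}
\end{equation}
By \eqref{three} we can choose $j_0$ so that $n_j\geq n_*$ for $j\geq j_0$ and
$$
U\sum_{j\in\cI,\ j\geq j_0}k_j(2R_{n_j})^{3/2}<|\cT| .
$$

Given $j_1>j_0$, list the integers $n_j$ with $j\in\cI\cap[j_0,j_1]$, each repeated $k_j$ times, in nondecreasing order $n(1),n(2),\dots$. Choose times $t_i\in\cT$ successively so that
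$$
X_{t_i}\notin\bigcup_{l<i}B(X_{t_l},2R_{n(l)}).
$$
This is always possible, by \eqref{frostman} and the choice of $j_0$. The radii $R_{n(i)}$ do not increase, so the balls $B(X_{t_i},R_{n(i)})$ are disjoint. The $i$-th ball contains a cube $Q_i\in\cQ_{n(i)}$ with $|M_T(Q_i)|\geq\lambda n(i)m_{n(i)}$.

Let $A^+$ be the union of the $Q_i$ with $M_T(Q_i)>0$, and $A^-$ the union of the others. Both sets belong to $\cC$, and
$$
2\sup_{A\in\cC}|M_T(A)|\geq M_T(A^+)-M_T(A^-)\geq\lambda\sum_{j\in\cI\cap[j_0,j_1]}k_jn_jm_{n_j}.
$$
By \eqref{three} the right side tends to infinity with $j_1$. The last assertion of the theorem holds because $|v|\leq1$ on $D$.
\end{proof}

Take $H(\epsilon)=\epsilon^{-2/(d-1)}$ if $d\geq3$, and $H(\epsilon)=\epsilon^{-2}\log^{-4}(1/\epsilon)$ near zero if $d=2$. Then $J(1,H)=\infty$, while \eqref{dudley} holds. So the scalar limit theorem fails for every diffusion in dimension $d\geq2$ that satisfies $\mathcal{ND}$ and $\mathcal{EP}$, although the Gaussian process $\Gamma$ has bounded and uniformly continuous paths on the class.

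\section{Sharpness for square integrable classes}
\label{unbounded}

Without a uniform bound on the functions, cubes on which $M$ has its typical size are enough for a counterexample. We first count them.

\begin{lemma}
\label{typical}
Let $T>0$ and let $n_k\geq k$ be integers. Almost surely on $\{\tau_D<T\}$, for all large $k$, at least $k^{-3}m_{n_k}^{-2}$ cubes $Q\in\cQ_{n_k}$ satisfy $|M_T(Q)|\geq k^{-2}m_{n_k}$.
\end{lemma}

\begin{proof}
Sums below are over $Q\in\cQ_n$, with $n$ large. Let $O_Q=\int_0^{T+1}\one_Q(X_t)\de t$, so that $\sum O_Q\leq T+1$. By the Burkholder--Davis--Gundy inequality, \eqref{khas} and \eqref{green},
\begin{equation}
\sum\bE M_T(Q)^4\leq C\sum\bE O_Q^2\leq C_Tm_n^2 .
\label{fourth}
\end{equation}
The martingales $M(Q)^2-\langle M(Q)\rangle$ are orthogonal, since the cubes are disjoint. By \eqref{fourth}, their sum at time $T$ has second moment at most $C_Tm_n^2$, which is summable in $n$. Hence almost surely, as $n\to\infty$,
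$$
\sum M_T(Q)^2\to Z:=\int_0^T\one_D(X_t)|v(X_t)|^2\de t,
$$
and $Z>0$ on $\{\tau_D<T\}$.

Let $Y_n$ be the number of cubes of $\cQ_n$ whose closure is visited by time $T$. For the other cubes $M_T(Q)=0$. The strong Markov property and \eqref{green} give $cm_n^2\bE Y_n\leq\sum\bE O_Q\leq T+1$. Now take $n=n_k$. By Markov's inequality and the Borel--Cantelli lemma, almost surely for large $k$,
$$
Y_n\leq k^2m_n^{-2}\quad\text{and}\quad\sum M_T(Q)^4\leq k^2m_n^2 .
$$
The cubes with $|M_T(Q)|<k^{-2}m_n$ then contribute at most $k^{-2}$ to $\sum M_T(Q)^2$, so the remaining ones eventually contribute at least $Z/2$. By the Cauchy--Schwarz inequality their number is at least $Z^2/(4k^2m_n^2)$, which exceeds $k^{-3}m_n^{-2}$ for large $k$.
\end{proof}

It is classical that second moment chaining bounds cannot be improved for general processes (see Hahn and Klass, 1977). The next proof realizes the usual obstruction, a sum of spikes on nested blocks, by stochastic integrals along the given diffusion.

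\begin{theorem}
\label{lower2}
Let $N_*:(0,1]\to[1,\infty)$ be nonincreasing, with $\int_0^1\sqrt{N_*(\epsilon)}\,\de\epsilon=\infty$. Then there is a countable class $\cF$ of maps, each bounded and vanishing outside $D$, such that $N(\epsilon,\cF)\leq N_*(\epsilon)$ for $0<\epsilon\leq1$ and, almost surely,
$$
\sup_{\psi\in\cF}|V_T(\psi)|=\infty\quad\text{for every rational }T>\tau_D .
$$
\end{theorem}

\begin{proof}
{\it Step 1: the parameters.} The function $N_*$ is unbounded, so there is $j_1\geq1$ with $N_*(2^{-j_1})\geq4$. For $j\geq j_1$ let $N_j$ be the largest power of two with $4N_j\leq N_*(2^{-j})$. Then $N_j$ increases to infinity and $\sum_j2^{-j}\sqrt{N_j}=\infty$.

The numbers $g_n=2^{dn}m_n^2$ equal $n$ if $d=2$ and $2^{(d-2)n}$ otherwise. They increase to infinity with bounded ratios, and $g_n/\#\cQ_n\to0$. Given $j_1<\dots<j_{k+1}$, put
$$
K_k=N_{j_{k+1}},\qquad\Sigma_k=\sum_{j_k<j\leq j_{k+1}}2^{-j}\sqrt{N_j},\qquad n_k=\max\{n:k^3g_n\leq K_k\}.
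$$
We choose the $j_{k+1}$ inductively, so large that
$$
\Sigma_k\geq k^5,\qquad K_k\geq2N_{j_k},\qquad n_k\geq k,\qquad K_k\leq\#\cQ_{n_k}.
$$
The last requirement can be met because
\begin{equation}
k^3g_{n_k}\leq K_k\leq Ck^3g_{n_k}.
\label{Kk}
\end{equation}

{\it Step 2: a random class.} On an auxiliary probability space, and independently for each $k$, draw cubes $Q_1,\dots,Q_{K_k}$ uniformly without replacement from $\cQ_{n_k}$, together with independent fair signs $\xi_1,\dots,\xi_{K_k}$. For $j_k<j\leq j_{k+1}$ divide $\{1,\dots,K_k\}$ into $N_j$ consecutive blocks of equal length, and let $I_j(l)$ be the block containing $l$. These partitions are nested. Define
$$
\psi_{k,l}=\frac{c_1}{\sqrt{K_k2^{-dn_k}}}\sum_{j_k<j\leq j_{k+1}}2^{-j}\sqrt{N_j}\sum_{i\in I_j(l)}\xi_i\one_{Q_i}v,\qquad1\leq l\leq K_k,
$$
where $c_1=1/(4\sqrt{C_0})$. By Lemma \ref{kernel}(iii), the term of index $j$ has norm at most $2^{-j-2}$. Let $\cF_k=\{\psi_{k,l}:l\leq K_k\}$ and $\cF=\{0\}\cup\bigcup_k\cF_k$.

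{\it Step 3: covering numbers.} Let $2^{-j-1}<\epsilon\leq2^{-j}$ with $j\geq0$. Every $\cF_i$ with $j_i\geq j$ lies in the ball of radius $\epsilon$ about $0$. This settles the case $j\leq j_1$. Suppose that $j_k<j\leq j_{k+1}$. If $I_j(l)=I_j(l')$, then $\|\psi_{k,l}-\psi_{k,l'}\|\leq2^{-j-1}$, so $N_j$ balls cover $\cF_k$. The classes $\cF_i$ with $i<k$ have at most $2N_{j_k}$ elements in all. Hence, for every outcome of the draws,
$$
N(\epsilon,\cF)\leq1+N_j+2N_{j_k}\leq4N_j\leq N_*(\epsilon).
$$

{\it Step 4: unboundedness.} Fix $T$, and a sample point of the diffusion with $\tau_D<T$ at which the conclusion of Lemma \ref{typical} holds. Let $k$ be large, write $m=m_{n_k}$, and call $Q\in\cQ_{n_k}$ good if $|M_T(Q)|\geq k^{-2}m$. Since $\#\cQ_n\leq|D|2^{dn}$, \eqref{Kk} shows that the auxiliary probability of drawing no good cube is at most
$$
\exp\big(-K_kk^{-3}m^{-2}/\#\cQ_{n_k}\big)\leq e^{-1/|D|}.
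$$
If a good cube is drawn, let $Q_l$ be the first one. By \eqref{Kk}, the coefficient of $\xi_l$ in $M_T(\psi_{k,l})$ has absolute value
$$
\frac{c_1\Sigma_k|M_T(Q_l)|}{\sqrt{K_k2^{-dn_k}}}\geq c\,\frac{k^5k^{-2}m}{k^{3/2}m}=ck^{3/2}.
$$
Whatever the other signs are, one of the two values of $\xi_l$ gives $|M_T(\psi_{k,l})|\geq ck^{3/2}$.

So the event $\{\max_{\cF_k}|M_T|\geq ck^{3/2}\}$ has auxiliary probability at least $(1-e^{-1/|D|})/2$ for all large $k$. These events are independent, and infinitely many of them occur with auxiliary probability one. By Fubini's theorem, almost every outcome of the draws gives a class with the stated property for all rational $T$ simultaneously.
\end{proof}

\section{Goodness of fit test}
\label{test}

We return to the problem of testing $S=S_0$ when $\sigma$ is known. Suppose that $(S_0,\sigma)$ satisfies $\mathcal{ND}$ and $\mathcal{EP}$, with invariant law $\mu$. For a countable class $\cC$ of Borel subsets of $D$, the analogue of the statistic of Negri and Nishiyama is
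$$
\Delta_T(\cC)=\sup_{A\in\cC}\bigg|\frac1{\sqrt T}\int_0^T\one_A(X_t)\big(\de X_t-S_0(X_t)\de t\big)\bigg| .
$$
Let $\Delta(\cC)=\sup_{A\in\cC}|G(A)|$, where $G$ is the centred $\bR^d$-valued Gaussian process with $\bE G(A)G(A')^\top=\int_{A\cap A'}\sigma\sigma^\top\de\mu$. In general its law depends on $S_0$.

\begin{theorem}
Let $H:(0,1]\to[1,\infty)$ be nonincreasing.
\begin{itemize}
\item[\rm(a)] Let $J(1,H)<\infty$ and $H_\cC\leq H$. Under the null hypothesis $\Delta_T(\cC)$ converges in law to $\Delta(\cC)$, which is finite. If $\bP(\Delta(\cC)\geq c_\alpha)\leq\alpha$, the test that rejects when $\Delta_T(\cC)\geq c_\alpha$ has asymptotic size at most $\alpha$. It is consistent against every drift $S_1$ that satisfies $\mathcal{ND}$ and $\mathcal{EP}$, with invariant law $\mu_1$, and has $\int_A(S_1-S_0)\de\mu_1\neq0$ for some $A\in\cC$.
\item[\rm(b)] Let $J(1,H)=\infty$. There is a class $\cC$ with $H_\cC\leq H$ such that, for any finite critical values $c_T$, possibly depending on the data, $\bP(\Delta_T(\cC)\geq c_T)\to1$ under the null hypothesis.
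\end{itemize}
\end{theorem}

\begin{proof}
Let $e_1,\dots,e_d$ be the standard basis and let $b$ be the supremum over $D$ of the operator norm of $\sigma$. Under the null hypothesis, the $i$-th coordinate of the normalized integral is $bV_T(\one_Av_i)$, where $v_i=\sigma^\top e_i/b$.

(a) The class $\{\one_Av_i:A\in\cC,\ i\leq d\}$ has covering numbers at most $dN(\epsilon,\cC)$. Theorem \ref{clt}(a) and the continuous mapping theorem give the limit law, and the portmanteau theorem gives the size. Under $S_1$, for the set $A$ in the statement,
$$
\Delta_T(\cC)\geq\sqrt T\,\bigg|\frac1T\int_0^T\one_A(X_t)(S_1-S_0)(X_t)\de t\bigg|-O_\bP(1),
$$
and this tends to infinity in probability by $\mathcal{EP}$.

(b) Apply Theorem \ref{lower1} with $v=v_1$. Then $\Delta_T(\cC)=\infty$ almost surely on $\{\tau_D<T\}$, an event whose probability tends to one.
\end{proof}

\section*{References}
{\leftskip5mm

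\back Aeckerle-Willems, C., Strauch, C. (2021). Concentration of scalar ergodic diffusions and some statistical implications, {\sl Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 57}, 1857--1887.

\back Bass, R.F., Khoshnevisan, D. (1992). Local times on curves and uniform invariance principles, {\sl Probability Theory and Related Fields}, {\bf 92}, 465--492.

\back Dembo, A., Peres, Y., Rosen, J., Zeitouni, O. (2000). Thick points for spatial Brownian motion: multifractal analysis of occupation measure, {\sl The Annals of Probability}, {\bf 28}, 1--35.

\back Dembo, A., Peres, Y., Rosen, J., Zeitouni, O. (2001). Thick points for planar Brownian motion and the Erd\H os--Taylor conjecture on random walk, {\sl Acta Mathematica}, {\bf 186}, 239--270.

\back Deo, N. (2022). Donsker theorems for occupation measures of multi-dimensional periodic diffusions, arXiv:2211.08051.

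\back Flandoli, F., Gubinelli, M., Russo, F. (2009). On the regularity of stochastic currents, fractional Brownian motion and applications to a turbulence model, {\sl Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, {\bf 45}, 545--576.

\back Hahn, M.G., Klass, M.J. (1977). Sample-continuity of square-integrable processes, {\sl The Annals of Probability}, {\bf 5}, 361--370.

\back Khas'minskii, R.Z. (1959). On positive solutions of the equation $\mathfrak Au+Vu=0$, {\sl Theory of Probability and its Applications}, {\bf 4}, 309--318.

\back Menozzi, S., Pesce, A., Zhang, X. (2021). Density and gradient estimates for non degenerate Brownian SDEs with unbounded measurable drift, {\sl Journal of Differential Equations}, {\bf 272}, 330--369; arXiv:2006.07158.

\back Negri, I., Nishiyama, Y. (2009). Goodness of fit test for ergodic diffusion processes, {\sl Annals of the Institute of Statistical Mathematics}, {\bf 61}, 919--928; arXiv:math/0701022.

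\back Nickl, R., Ray, K. (2020). Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions, {\sl The Annals of Statistics}, {\bf 48}, 1383--1408.

\back Nishiyama, Y. (1999). A maximal inequality for continuous martingales and M-estimation in a Gaussian white noise model, {\sl The Annals of Statistics}, {\bf 27}, 675--696.

\back Pisier, G. (1983). Some applications of the metric entropy condition to harmonic analysis, in {\sl Banach Spaces, Harmonic Analysis, and Probability Theory}, Lecture Notes in Mathematics {\bf 995}, Springer, Berlin, 123--154.

\back Rohde, A., Strauch, C. (2010). Uniform central limit theorems for multidimensional diffusions, arXiv:1010.3604.

\back Stroock, D.W., Varadhan, S.R.S. (1979). {\sl Multidimensional Diffusion Processes}, Springer, Berlin.

\back Van der Vaart, A.W., Van Zanten, H. (2005). Donsker theorems for diffusions: necessary and sufficient conditions, {\sl The Annals of Probability}, {\bf 33}, 1422--1451.

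\back Van der Vaart, A.W., Wellner, J.A. (1996). {\sl Weak Convergence and Empirical Processes}, Springer, New York.

}

\end{document}
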